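\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathcal P}
\newcommand{\BB}{\mathcal B}
\newcommand{\EC}{\textnormal{\textsc{EC-Synthesis}}}
\newcommand{\ld}{\mathsf d}
\newcommand{\lw}{\mathsf w}
\newcommand{\ls}{\mathsf s}
\DeclareMathOperator{\step}{step}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\snd}{sec}

\title{Distributed LTL Synthesis under Eventual Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthesis from linear temporal logic (LTL) is undecidable for two processes on a lossy link, and the impossibility of consensus is the reason.
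Replicated systems often avoid consensus by letting replicas revise their outputs, provided that they converge.
We study the synthesis of such systems.
Processes exchange their full views in rounds and are partitioned into groups.
Whenever an LTL assumption holds, each group must converge to a common infinite log, and the logs must satisfy an LTL guarantee.

We determine when this problem is decidable, for every number of processes, every partition, and every $\omega$-regular message adversary.
It is decidable if and only if two conditions hold.
In every execution, each group has a member from which all processes hear infinitely often; and a relaxation of stabilizing consensus, which we call gap agreement, is solvable.

With a single group, synthesis is therefore decidable on the lossy link and in the wait-free iterated model with any number of processes.
For a single group under a co-B\"uchi adversary, it is decidable exactly when stabilizing consensus is repeatedly solvable.
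This simpler criterion fails for general $\omega$-regular adversaries.
With one log per process, synthesis is undecidable even on a reliable one-way link.
\end{abstract}

\section{Introduction}

Whether a temporal specification can be implemented is decidable for one process~\cite{BL69}.
For several processes with separate views it is undecidable~\cite{PR90}, and on a fixed architecture decidability requires an ordering of the processes by their information~\cite{FS05}.

Bollig, Bouyer-Decitre, F\"ugger, Ghosh, Nowak, and Sznajder~\cite{BBF26} recently found the boundary for two processes on an unreliable link.
They describe the link by a message adversary, that is, by the set of its possible infinite delivery patterns.
For $\omega$-regular adversaries that deliver at least one message per round, they prove that LTL synthesis is decidable precisely when consensus can be solved repeatedly in bounded time.
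In particular, it is undecidable on the lossy link, which allows all such patterns.
They conjecture that synthesis and agreement remain linked in larger systems.

Their result rules out a general synthesis procedure in the simplest model in which consensus is impossible.
With three wait-free processes, even the solvability of one-shot tasks is undecidable~\cite{GK99,HR97}.
System designers have a standard response to the impossibility of consensus: they make outputs tentative.
Each replica keeps a log, corrects it as information arrives, and agrees with the other replicas on every entry in the end~\cite{Bayou,Bur14}.
This is \emph{eventual consistency}.
We ask whether it also restores the decidability of synthesis, and which agreement problem then takes the place of consensus.

The natural candidate is \emph{stabilizing consensus}, in which a process may change its decision finitely often~\cite{AFJ06}.
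Charron-Bost and Moran~\cite{CM21} solve it in a large class of networks that includes the lossy link.
They also show that it needs a nonempty \emph{kernel}, the set of processes from which everybody hears infinitely often.
Felber and Rincon Galeana~\cite{FR24} show that a nonempty kernel is not enough.
These works concern a single agreement problem.
In synthesis, the closest work is on delay games~\cite{HKT12,KZ16}, where one process may postpone its outputs but may not retract them.
Retractable outputs are classical in descriptive set theory, where they describe the functions of Baire class one~\cite{Dup01}.

\subsection{Our Results}

We consider $n$ processes and a partition~$\BB$ of them into groups, each of which replicates one log.
An instance of $\EC(A,\BB)$ consists of finite alphabets, an LTL assumption on inputs and communication graphs, and an LTL guarantee that may also mention the logs.
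It asks for an algorithm under the message adversary~$A$ such that, whenever the assumption holds, the members of each group converge to a common log and the guarantee holds.
A log entry may be revised any finite number of times, also in response to later inputs.

In \emph{gap agreement of width~$k$}, each process receives a number from $\{0,\dots,k\}$ in every round, and the numbers of one round differ by at most one.
The processes must converge to a common bit.
This bit must be~$0$ if all inputs are always~$0$, and~$1$ if in some round all inputs are~$k$.

\begin{theorem}\label{thm:main}
Let $A$ be an $\omega$-regular message adversary on any number of processes, and let $\BB$ be a partition of the processes.
Then $\EC(A,\BB)$ is decidable if and only if
\begin{enumerate}
\item[(i)] the kernel of every sequence in~$A$ meets every group of~$\BB$, and
\item[(ii)] gap agreement of some width is solvable under~$A$.
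\end{enumerate}
\end{theorem}

The decision procedure takes an automaton for~$A$ and the width as input.
The undecidability direction does use the assumption, but only a safety assumption.

Condition~(ii) is redundant for adversaries recognized by deterministic co-B\"uchi automata.
They include all oblivious adversaries, and those that become oblivious after an arbitrary finite prefix.

\begin{corollary}\label{cor:cobuchi}
Let $A$ be a co-B\"uchi adversary.
Then $\EC(A,\BB)$ is decidable if and only if \textnormal{(i)} holds.
For a single group, this is the case if and only if stabilizing consensus is repeatedly solvable under~$A$.
\end{corollary}

For one group and an oblivious adversary, the condition says that every allowed graph has a vertex from which all vertices are reachable.
This is also the condition for approximate consensus~\cite{CFN15}.
It holds for the lossy link and for the wait-free iterated immediate snapshot model with any number of processes.
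In both, a replicated log can thus be synthesized from an arbitrary LTL specification.

Private logs behave very differently.

\begin{corollary}\label{cor:private}
Let $A$ be $\omega$-regular and let all groups be singletons.
Then $\EC(A,\BB)$ is decidable if and only if, in every sequence of~$A$, every process hears from every other infinitely often.
\end{corollary}

Revisions therefore make the two-process pipeline undecidable, although it is the basic decidable architecture for irrevocable outputs~\cite{PR90}.
Finally, gap agreement cannot be replaced by stabilizing consensus in Theorem~\ref{thm:main}, and width one is not enough.

\begin{proposition}\label{prop:examples}
There are $\omega$-regular two-process adversaries $A_1$ and~$A_2$ with the following properties.
Under~$A_1$, stabilizing consensus is repeatedly solvable, but gap agreement is unsolvable for every width.
Under~$A_2$, gap agreement is solvable for width two, but not for width one.
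\end{proposition}

\subsection{Our Techniques}

\paragraph{A computation in the revisions of a log}
A specification sees only the final logs.
Nevertheless, a process with a private input can be made to test another process's discarded versions.
Its input predicts the final content of a log segment, and its own first entry must change when a tentative version contradicts a correct prediction.
Since that entry converges, successive versions must eventually follow the steps of a Turing machine.

\paragraph{Locking a log by pumping}
A convergent algorithm can be driven to a point after which a given prefix of its log no longer changes.
This is the locking argument of Blum and Blum~\cite{BB75}.
We apply it to the words with one idempotent image in a finite monoid, so the extra rounds are invisible to the specification.
We obtain a finite game in which log blocks are fixed one move late, as in delay games~\cite{HKT12,KZ16}.

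\paragraph{Stacks of indistinguishable histories}
A process that hears nothing for a long time must prepare for being the kernel itself.
A prefix that is locked in one family of histories is thereby locked in other histories with a different kernel, and this effect can repeat.
The game follows it by pushing one history onto a stack at each change of kernel.
Gap agreement bounds the height of the stack, so finitely many nested types suffice.
Such types come from the composition method~\cite{She75}; Berwanger, Doyen, and Soullard~\cite{BDS23} use related ones for full-information protocols with one active player.

\paragraph{Agreeing on a play in the limit}
To implement a winning strategy, the processes converge to one play that explains what the kernel has seen.
Each step of the play is selected by a test that every process can evaluate in the limit.
The convergence of these tests again rests on the bounded height.

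\section{Model and Problem}

\subsection{Model}

We extend the model of~\cite{BBF26} to processes $\PP=\{1,\dots,n\}$.
Let $\Gamma$ be the set of directed graphs on~$\PP$ that contain all self-loops.
An edge $(q,p)$ means that $p$ receives the message of~$q$.
A \emph{message adversary} is a set $A\subseteq\Gamma^\omega$.
It is \emph{oblivious} if it has the form $\Gamma_0^\omega$.
It is \emph{co-B\"uchi} if it is recognized by a deterministic automaton that accepts when it visits rejecting states only finitely often.
For two processes, $\rightarrow$ delivers only the message of process~1, $\leftarrow$ only that of process~2, and $\varnothing$ neither.

The \emph{kernel} of a graph is the set of vertices from which all vertices are reachable.
No edge enters the kernel, and a nonempty kernel is strongly connected.
The \emph{limit graph} of $g\in\Gamma^\omega$ consists of the edges that occur infinitely often, and $K(g)$ is its kernel.

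The pair $(q,s)$ \emph{reaches} $p$ \emph{by round} $t\ge s$ if there are processes $q=q_{s-1},q_s,\dots,q_t=p$ such that $(q_{i-1},q_i)$ is an edge in round~$i$ for $s\le i\le t$.
We say that $p$ \emph{hears from $q$ infinitely often} if $(q,s)$ eventually reaches~$p$ for every~$s$.
Equivalently, the limit graph has a path from $q$ to~$p$.

\subsection{Histories and Indistinguishability Relations}

Process~$p$ has a finite nonempty input alphabet~$X_p$.
A \emph{history} is a finite or infinite word over $\Sigma=\prod_pX_p\times\Gamma$.
We write $K(h)$ for the kernel of the graph sequence of~$h$.
Views are defined by
\[
v_p(\varepsilon)=p,\qquad
v_p\bigl(h\cdot(x,G)\bigr)=\bigl(p,\{(q,x_q,v_q(h)) : (q,p)\in G\}\bigr).
\]
If $(q,s)$ reaches $p$ by round~$t$, then the round-$t$ view of~$p$ shows this fact and \emph{contains} the round-$s$ input and the round-$(s-1)$ view of~$q$.
A view depends on no inputs except those it contains.

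For histories of equal length, $h\sim_ph'$ means that $p$ has the same view in both after every round.
We write $h\sim_Kh'$ if this holds for all $p\in K$.

\begin{lemma}\label{lem:views}
The relation $\sim_p$ on infinite histories is $\omega$-regular.
If $h\sim_ph'$, then the same edges enter~$p$ in each round of $h$ and~$h'$.
If moreover $p$ hears from $q$ infinitely often in~$h$, then $h\sim_qh'$.
\end{lemma}
\begin{proof}
An automaton can maintain the set of processes whose two views are equal so far.
A process stays in this set when it has the same in-neighbors in both histories, and all of them are in the set and have equal inputs.
This proves the first two claims.
For the third, every view of~$q$ in~$h$ is contained in a view of~$p$.
\end{proof}

\subsection{Eventually Consistent Synthesis Problem}

Each group $B\in\BB$ has a finite nonempty log alphabet~$Y_B$.
An \emph{algorithm} maps every view of every $p\in B$ to a \emph{tentative log} in~$Y_B^*$.
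As in~\cite{BBF26}, this map is arbitrary.
Along an infinite history, $p$ \emph{converges} to $y\in Y_B^\omega$ if every finite prefix of~$y$ is a prefix of all but finitely many of its tentative logs.

Let $Y=\prod_BY_B$.
An \emph{instance} consists of the alphabets, an LTL \emph{assumption}~$\psi$ over~$\Sigma$, and an LTL \emph{guarantee}~$\phi$ over $\Sigma\times Y$.
Let $H$ be the set of infinite histories that satisfy~$\psi$ and whose graph sequence is in~$A$.

\begin{definition}
An algorithm \emph{realizes} the instance if, along every $h\in H$, all members of each group~$B$ converge to the same log~$y_B$, and $(h,(y_B)_{B\in\BB})\models\phi$.
The problem $\EC(A,\BB)$ asks whether a given instance is realizable.
\end{definition}

We use convergence through the following form of the locking argument.

\begin{lemma}\label{lem:lock}
Let $\Lambda$ be a nonempty set of nonempty words that is closed under concatenation, and let $L$ be the set of their prefixes.
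Suppose that a function~$f$ on~$L$ is eventually constant along the prefixes of each word in~$\Lambda^\omega$.
Then there is $v\in\Lambda$ such that $f(vv')=f(v)$ for all $v'\in L$.
\end{lemma}
\begin{proof}
Otherwise, for every $v\in\Lambda$ we can choose $v'\in L$ with $f(vv')\ne f(v)$, complete $v'$ to a word of~$\Lambda$, and append that word to~$v$.
Iterating gives a word in~$\Lambda^\omega$ along which $f$ changes infinitely often.
\end{proof}

\subsection{Agreement Problems}

A function of the infinite history is \emph{computed in the limit} if each process derives an estimate from each of its views, and along every history under consideration all late estimates are correct.

Let $k\ge1$.
A vector in $\{0,\dots,k\}^\PP$ is \emph{admissible} if any two of its entries differ by at most one.
An algorithm solves \emph{gap agreement of width~$k$} under~$A$ if, for every graph sequence in~$A$ and every sequence of admissible input vectors, all processes eventually output the same bit forever.
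The bit must be~$0$ if all inputs are~$0$, and~$1$ if some input vector is $(k,\dots,k)$.

In \emph{stabilizing consensus at round~$s$}, each process receives one bit in round~$s$ and no other input.
All processes must eventually output the same one of these bits forever.
The problem is \emph{repeatedly solvable} if it is solvable for every~$s$.
An algorithm for gap agreement of width one solves it for every~$s$, by using input~$0$ in the other rounds.

\section{Proof Overview}

\subsection{Gap Agreement}

Gap agreement allows the processes to select, in the limit, a view of a given round that all of them will learn.
This is an analogue of agreement on a broadcaster, as used in~\cite{BBF26}.

\begin{lemma}\label{lem:elect}
Suppose that gap agreement of some width is solvable under~$A$, or that stabilizing consensus is repeatedly solvable.
Then for every $s\ge0$ there is a function $b_s\colon A\to\PP$, computed in the limit, such that $(b_s(g),s+1)$ reaches every process in~$g$.
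In particular, $K(g)\neq\emptyset$ for all $g\in A$.
\end{lemma}

\begin{lemma}\label{lem:minmax}
Let $A$ be co-B\"uchi with $K(g)\ne\emptyset$ for all $g\in A$.
Then gap agreement of width one is solvable under~$A$, by a computable algorithm.
\end{lemma}

Section~\ref{sec:agreement} proves both lemmas and Proposition~\ref{prop:examples}.

\subsection{Undecidability Result}

Section~\ref{sec:undecidable} gives one reduction for each condition of Theorem~\ref{thm:main}.
The first does not need regularity.

\begin{proposition}\label{prop:nogap}
If gap agreement is unsolvable under~$A$ for every width, then $\EC(A,\BB)$ is undecidable.
\end{proposition}

\begin{proposition}\label{prop:outside}
Let $A$ be $\omega$-regular.
If some $g\in A$ has a nonempty kernel that misses a group, then $\EC(A,\BB)$ is undecidable.
\end{proposition}

\subsection{Decidability Result}

Section~\ref{sec:decidable} proves the following theorem.

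\begin{theorem}\label{thm:decide}
Given a parity automaton for~$A$, a partition~$\BB$ satisfying \textnormal{(i)}, a width~$k$ for which gap agreement is solvable under~$A$, and an instance, one can decide whether the instance is realizable.
If it is, a realizing algorithm can be constructed effectively from any algorithm for gap agreement of width~$k$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} and its corollaries]
If (i) and (ii) hold, Theorem~\ref{thm:decide} applies.
If (ii) fails, Proposition~\ref{prop:nogap} applies.
If (ii) holds and (i) fails, then all kernels are nonempty by Lemma~\ref{lem:elect}, and Proposition~\ref{prop:outside} applies.

For co-B\"uchi adversaries, Lemmas~\ref{lem:elect} and~\ref{lem:minmax} show that three properties are equivalent: all kernels are nonempty, gap agreement of width one is solvable, and stabilizing consensus is repeatedly solvable.
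This gives Corollary~\ref{cor:cobuchi}.
For singleton groups, (i) says that $K(g)=\PP$ for all $g\in A$.
Gap agreement of width one is then solved by outputting~$1$ as soon as the view contains an input~$1$.
This gives Corollary~\ref{cor:private}.
\end{proof}

\section{Gap Agreement and Stabilizing Consensus}
\label{sec:agreement}

\begin{proof}[Proof of Lemma~\ref{lem:elect}]
Let $k$ be the width, with $k=1$ in the case of consensus.
Choose admissible vectors $x^0=(0,\dots,0),x^1,\dots,x^{kn}=(k,\dots,k)$, each obtained from its predecessor by raising one entry.
Consider the executions on~$g$ with input $x^i$ in round $s+1$ and input~$0$ in all other rounds.
Each process can simulate all of them by substituting inputs in its view.
The limit bit is~$0$ for $i=0$ and~$1$ for $i=kn$.

Take the least~$i$ with limit bit~$1$, and let $b_s(g)$ be the process at which $x^{i-1}$ and $x^i$ differ.
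It is computed in the limit.
If $(b_s(g),s+1)$ did not reach some process, that process would have the same views in two executions with different limits.
Finally, a process that equals $b_s(g)$ for infinitely many~$s$ lies in $K(g)$.
\end{proof}

The next algorithm is a variant of MinMax~\cite{CM21}.

\begin{proof}[Proof of Lemma~\ref{lem:minmax}]
In round~$t$, put $s=\lfloor t/2\rfloor$.
Process~$p$ outputs~$1$ if, for every~$q$ such that $(q,s+1)$ has reached~$p$, the round-$s$ view of~$q$ contains an input~$1$.
Otherwise it outputs~$0$.

Fix $g\in A$ with kernel~$K$.
If a view of a member of~$K$ contains a~$1$, then so do all late views of all processes, and all outputs converge to~$1$.
This covers the case in which some input vector is $(1,\dots,1)$.
In the other case it suffices to show, for each~$p$ and all large~$t$, that $(q,\lfloor t/2\rfloor+1)$ reaches $p$ by round~$t$ for some $q\in K$.
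All outputs then converge to~$0$.

Suppose this fails for arbitrarily large~$t$.
For large~$t$, no edge enters~$K$ and the automaton visits no rejecting state after round $\lfloor t/2\rfloor$.
Between that round and round~$t$, the set of processes reached from~$K$ grows at most $n$ times.
So for some~$t$ it equals a fixed set $R\not\ni p$ during a stretch in which the automaton traverses a cycle.
Repeating this cycle forever gives a sequence in~$A$ whose limit graph has no edge entering~$K$ and no edge leaving $R\supseteq K$.
No process outside~$K$ has a path into~$K$, and no process in~$K$ has a path to~$p$.
Its kernel is thus empty, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Let $A_1$ consist of the sequences over $\{\rightarrow,\leftarrow,\varnothing\}$ that deliver infinitely many messages.
Let $A_2$ consist of the sequences of~$A_1$ that contain finitely many $\leftarrow$ or end in $\leftarrow^\omega$.

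Stabilizing consensus at round~$s$ is solvable under~$A_1$.
A process starts with its own bit.
On its first reception in a round $\ge s$, it adopts the sender's bit, unless the message shows that the sender has already had such a reception.
Both processes end with the bit of the first successful sender.

Suppose that gap agreement of width~$k$ is solvable under~$A_1$.
Let $u$ be a finite history over the three graphs with admissible inputs.
Call $(u,p,i)$ \emph{low} if the limit bit is~$0$ when, in every round after~$u$, both inputs are~$i$ and only the message of~$p$ is delivered.
Then $(\varepsilon,1,0)$ is low, and no triple $(u,p,k)$ is low.
We reach a contradiction by showing that, if $(u,p,i)$ is low, $i<k$, and $q$ is the other process, then some $(u',q,i+1)$ is low.

Assume not.
Extend~$u$ with constant inputs $i$ for~$p$ and $i+1$ for~$q$, and repeat the following two steps forever.
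First, deliver the message of~$p$ in one round, reaching a history~$u'$.
Then deliver nothing until $q$ outputs~$1$.
This happens eventually, because $q$ has the same views as in the execution that defines $(u',q,i+1)$.
The resulting graph sequence is in~$A_1$.
Process~$p$ has the same views as in the execution that defines $(u,p,i)$, so its limit is~$0$.
But $q$ outputs~$1$ infinitely often, which violates agreement.

For $(u,p,i)=(\varepsilon,1,0)$, this argument uses only sequences of~$A_2$.
So width one is unsolvable under~$A_2$.
For width two, process~2 outputs~$1$ exactly when it has had input~$2$ or knows that process~1 has had a nonzero input.
If process~1 receives a message, it copies the previous output of process~2.
Otherwise it outputs~$1$ exactly when it has had a nonzero input.
On sequences ending in $\leftarrow^\omega$, the processes clearly agree.
On the others, both limits tell whether process~1 ever has a nonzero input, since an input~$2$ at process~2 implies this.
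In both cases the limit of process~2 is a permitted bit.
\end{proof}

\section{Undecidability}
\label{sec:undecidable}

Both reductions start from a deterministic Turing machine~$M$ on a blank one-way infinite tape.
We may assume that its head visits every cell if it does not halt.
Let $T$ be the set of tape symbols, each possibly carrying a state, and let $\iota_\ell\in T^\ell$ be the initial configuration on $\ell$ cells.
Let $\step\colon T^\ell\to T^\ell$ be given by a rule in which each cell depends on itself and its neighbors and can detect the ends of the word.
On configurations it performs one step of~$M$, and it does nothing if the head would leave the word.
A word is \emph{halting} if it contains a halting state.

If $M$ halts, then $\step^m(\iota_\ell)$ is halting for some $\ell$ and~$m$, and we may assume that $\iota_\ell$ itself is not.
Otherwise the orbit of every~$\iota_\ell$ contains no halting word and reaches a fixed point.
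Each reduction builds an instance that is realizable exactly when $M$ does not halt.

\subsection{Adversaries without Gap Agreement}

The first reduction adapts the consensus game acceptors of Berwanger and van den Bogaard~\cite{BvdB15}.
Two words are \emph{adjacent} if they are equal, or if one is not halting and the other is its image under $\step$.
A word of length~$\ell$ is \emph{attached} if a chain of adjacent words connects it to~$\iota_\ell$.
In the directed graph with edges $w\to\step(w)$ for non-halting~$w$, all vertices in the component of a sink lead to that sink.
Hence no halting word is attached if $M$ does not halt.

\begin{proof}[Proof of Proposition~\ref{prop:nogap}]
Each process receives a sequence of nonempty words over~$T$ separated by~$\#$, of which the last may be infinite.
The assumption says that all processes receive~$\#$ in the same rounds, and that simultaneous words are pairwise adjacent.
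This is an LTL safety property.
All logs are binary.
The guarantee says that all logs begin with the same letter.
This letter must be~$0$ if all completed words are initial configurations, and~$1$ if all processes simultaneously complete a halting word.

Suppose that $M$ does not halt.
A process fills its tentative log with~$0$ until it has completed a word that is not attached, and with~$1$ afterwards.
Adjacent words are attached together, so this realizes the instance.

Suppose that $M$ halts and that an algorithm realizes the instance.
Let $w_0=\iota_\ell,w_1,\dots,w_m$ be the orbit up to its first halting word.
We solve gap agreement of width~$m$.
At the start of each block of $\ell+1$ rounds, a process takes the maximum~$i$ of its earlier inputs, or $0$ if there are none, and simulates the input $w_i\#$.
These maxima differ by at most one, so the assumption holds.
The simulated views can be computed, since a view that contains an input of a process contains all its earlier inputs.
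The first letter of the log solves gap agreement, contrary to the hypothesis.
\end{proof}

\subsection{A Group outside the Kernel}

\begin{proof}[Proof of Proposition~\ref{prop:outside}]
The sequences of~$A$ with a given limit graph form an $\omega$-regular set, so we may take~$g$ ultimately periodic.
Let $p\in K(g)$ belong to the group~$B$, and let the group~$B'$ miss $K(g)$.
There is a round~$t_0$ such that no pair $(q,t_0)$ with $q\in B'$ reaches~$p$.

The assumption fixes the graph sequence to be~$g$ and fixes all inputs before round~$t_0$.
From round~$t_0$ on, $p$ receives a word~$x$ over $\{\ld,\lw,\ls\}$ that begins with~$\ld$.
The letters stand for data, wait, and step.
All members of~$B'$ receive the same word~$z$ over $T\times\{0,1,-\}$.
This is an LTL safety assumption.
We take $Y_B=T$ and $Y_{B'}=\{0,1\}$; all other alphabets are singletons.
The \emph{verdict} is the first letter of the log of~$B'$.

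\paragraph{The guarantee.}
A \emph{session} of~$x$ begins with a maximal run of~$\ld$, its \emph{block}, and lasts until the next block.
It is \emph{closed} if there is a next block.
Its \emph{content} is the log of~$B$ on the block, and its \emph{prediction} is the first track of~$z$ on the block.
Its \emph{test}, if any, is its first position after the block at which the second track of~$z$ carries a number $j\in\{0,1\}$.
A closed session with a test is \emph{void} if its content differs from its prediction, or if the number of its letters~$\ls$ after the test differs from~$j$.
The guarantee has four clauses.
\begin{enumerate}
\item[(G1)] No content is halting.
\item[(G2)] If the last session is $\ld^\ell\lw^\omega$, then its content is~$\iota_\ell$.
\item[(G3)] If $x$ ends in $\lw^\omega$, no session is void, and the last session has no test, then the verdict is~$0$.
\item[(G4)] Suppose that $x$ ends in $\lw^\omega$, no session is void, and the last session has a test~$j$ with no later~$\ls$.
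If $\step^j$ of its content differs from its prediction, then the verdict is~$1$.
\end{enumerate}
These clauses are first-order definable, so an equivalent LTL formula can be computed~\cite{PP04}.

\paragraph{If $M$ does not halt.}
Every process eventually learns each letter of~$x$.
The members of~$B$ give the content $\step^i(\iota_\ell)$ to a session of which they know $\ell$ letters~$\ld$ and $i$ letters~$\ls$, and write blanks elsewhere.
Their logs converge, since every orbit reaches a fixed point.

Call a test~$j$ \emph{false} if the prediction differs from $\step^{i+j}(\iota_\ell)$, where $i$ counts the letters~$\ls$ of the session up to and including the test.
The members of~$B'$ fill their logs with~$1$ once they know of a false test, and with~$0$ before.
A closed session with a false test is void.
So the premise of (G3) excludes false tests, while the premise of (G4) implies one.
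All four clauses hold.

\paragraph{If $M$ halts.}
Let $\step^m(\iota_\ell)$ be halting, suppose that an algorithm realizes the instance, and fix $q\in B'$.
The views of~$p$, and hence the log of~$B$, depend only on~$x$.
Call a finite input prefix \emph{clean} if its $x$-track ends in~$\lw$ and none of its sessions is void in any continuation whose $x$-track goes on with~$\ld$.
The prefix $\ld\lw$ without a test is clean.
We show that a clean prefix has clean extensions during which the tentative verdict of~$q$ takes the value~$0$, respectively~$1$.
Alternating between them contradicts convergence.

For the value~$0$, append $\ld\lw^t$ without a test, with $t$ large, and use (G3).

For the value~$1$, let $\alpha$ be the $x$-track of the clean prefix, and put $\alpha_0=\alpha\ld^\ell\lw$.
Given~$\alpha_i$, let $c_i$ be the content of the last session for $x=\alpha_i\lw^\omega$.
Consider a prediction~$c$ and a test~$j$ at the last position of~$\alpha_i$ with $\step^j(c_i)\ne c$.
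By (G4), the verdict on $\alpha_i\lw^\omega$ is then~$1$.
There are finitely many pairs $(c,j)$, so there is a~$t_i$ such that for all of them the tentative verdict of~$q$ after $\alpha_i\lw^{t_i}$ is~$1$.
Put $\alpha_{i+1}=\alpha_i\lw^{t_i}\ls\lw$.

Apply Lemma~\ref{lem:lock} to the tentative logs of~$p$ after $\alpha_i\lw^{t_i}\ld$, with all nonempty words as~$\Lambda$.
We get a word~$\gamma_i$, beginning with~$\ld$ and ending in~$\lw$, such that the session has the same content~$c_i'$ in all continuations of $\alpha_i\lw^{t_i}\gamma_i$.
We place no tests in~$\gamma_i$.
There are two ways to obtain the required extension.
\begin{itemize}
\item If $c_i'\ne c_i$, take the $x$-track $\alpha_i\lw^{t_i}\gamma_i$, the prediction~$c_i'$, and the test~$0$ at the end of~$\alpha_i$.
\item If $c_{i+1}'\ne\step(c_i)$, take the $x$-track $\alpha_{i+1}\lw^{t_{i+1}}\gamma_{i+1}$, the prediction~$c_{i+1}'$, and the test~$1$ at the end of~$\alpha_i$.
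\end{itemize}
In both cases the tentative verdict is~$1$ after $\alpha_i\lw^{t_i}$.
The prediction and the number of steps are correct, so the extension is clean.
If neither case occurs for any~$i$, then $c_{i+1}=c'_{i+1}=\step(c_i)$ for all~$i$.
Since $c_0=\iota_\ell$ by (G2), the content~$c_m$ is halting, contradicting (G1).
\end{proof}

\section{Decidability via Stacks of Histories}
\label{sec:decidable}

Fix the data of Theorem~\ref{thm:decide} and put $N=kn+2$.
We define a game between Builder and Spoiler, show that its winner is computable, and prove that Builder wins exactly when the instance is realizable.
We use the standard facts on recognition of $\omega$-regular languages by finite monoids~\cite{PP04}.

\subsection{Stacks and Their Types}

A \emph{stack} of height $j\in\{1,\dots,N\}$ is a word over~$\Sigma^j$, viewed as $j$ histories of equal length, its \emph{threads}.
The last thread of~$w$ is $\tp(w)$, and the one before it is $\snd(w)$.
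Given a history of the same length, a \emph{push} adds it as a new top thread, if $j<N$.
A \emph{replacement} substitutes it for the top thread, if $j\ge2$.
A \emph{labeled} stack has an additional track over~$Y$, which these operations leave unchanged.

For nonempty $K\subseteq\PP$, let
\[
W_K=\{(z,y)\in\Sigma^\omega\times Y^\omega : (h,y)\models\phi\text{ for all }h\in H\text{ with }h\sim_Kz\}.
\]
By Lemma~\ref{lem:views}, the following properties of an infinite labeled stack $(w,y)$ of height at least two are effectively $\omega$-regular:
\begin{equation}\label{eq:props}
\tp(w)\in H,\qquad \tp(w)\sim_K\snd(w),\qquad(\snd(w),y)\in W_K.
\end{equation}
For each height~$j$, choose a morphism~$\beta_j$ from finite labeled stacks to a finite monoid that recognizes these properties for all~$K$.
Thus, whether an infinite product of nonempty blocks has one of them depends only on the images of the blocks.
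We also let $\beta_j$ record the set of edges that occur in the top thread.

\begin{lemma}\label{lem:types}
One can compute morphisms into finite monoids, $\theta$ on labeled and $\tau$ on unlabeled stacks of each height, whose values we call types, such that $\theta$ determines~$\beta_j$ and the following hold.
\begin{enumerate}
\item[(a)] The type of a stack of height at least two determines its type after the top thread is removed.
\item[(b)] If two stacks have the same type, every push or replacement on one is matched by the same operation on the other, with equal resulting types.
\item[(c)] If two unlabeled stacks have the same type, every labeling of one is matched by a labeling of the other, with equal resulting types.
\end{enumerate}
\end{lemma}
\begin{proof}
Given morphisms $\gamma_1,\dots,\gamma_N$ into finite monoids, one per height, put $\sigma_N=\gamma_N$ and
\[
\sigma_j(w)=\bigl(\gamma_j(w),\{\sigma_{j+1}(w') : w'\text{ arises from $w$ by a push}\}\bigr).
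\]
This is a morphism when sets are multiplied elementwise, since a thread can be chosen independently on two factors.
For $w$ of height~$j$, let $\widehat\gamma_j(w)=(\sigma_1(w^1),\dots,\sigma_j(w^j))$, where $w^i$ keeps the first $i$ threads.
The family~$\widehat\gamma$ satisfies~(a).
It satisfies~(b) because $\sigma_j(w^j)$ lists the results of all pushes, and $\sigma_{j-1}(w^{j-1})$ lists those of all replacements.
Take $\theta=\widehat\beta$.
Then take $\tau=\widehat\gamma$ for $\gamma_j(w)=\{\theta(w,a) : a\in Y^{|w|}\}$, which gives~(c).
\end{proof}

Let $e$ be an idempotent that is the type of a nonempty unlabeled stack.
The stacks of type~$e$ are its \emph{loops}; they are nonempty and closed under concatenation.
Let $L_e$ be the set of prefixes of loops.
Membership in~$L_e$ depends only on the type of a stack.
The top threads of all loops have the same set of edges~$G(e)$.
Let $K(e)$ be the kernel of this graph.

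\subsection{The Game}

\begin{definition}\label{def:position}
A \emph{position} is a tuple $(u,a,w,e)$, where $u$ and~$w$ are finite stacks of the same height $j\ge2$, the \emph{log}~$a$ is in $Y^{|u|}$, and $e$ is an idempotent type of height~$j$.
A \emph{generic stack} of the position is $uw$ followed by infinitely many loops of~$e$.
We require:
\begin{enumerate}
\item[(P1)] the \emph{pending block}~$w$ is nonempty and $\tau(w)e=\tau(w)$;
\item[(P2)] every generic stack~$z$ satisfies $\tp(z)\in H$ and $\tp(z)\sim_{K(e)}\snd(z)$.
\end{enumerate}
\end{definition}

The top thread of a generic stack has kernel $K(e)$, so $K(e)$ meets every group.
By (P2), the two upper threads of $uwv$ are indistinguishable for $K(e)$ whenever $v\in L_e$.

Spoiler begins by choosing a position $(\varepsilon,\varepsilon,w,e)$ of height two.
A \emph{move} from $(u,a,w,e)$ has two parts.
\begin{enumerate}
\item Spoiler chooses a nonempty $c\in L_e$ and performs a push or a replacement on $uwc$, obtaining $u'w'c'$.
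He also chooses an idempotent~$e'$.
After a replacement we require $K(e')=K(e)$, and after a push $K(e')\ne K(e)$.
\item Builder chooses $b\in Y^{|w|}$.
\end{enumerate}
The play continues from $(u'w',ab,c',e')$, and Spoiler must choose so that this is a position.

An infinite play has finitely many pushes.
From some point on, the kernel is therefore a fixed set~$K$, and the words $\snd(uw)$ are growing prefixes of one infinite history~$z$.
The logs are growing prefixes of one word~$y$.
Builder wins if $(z,y)\in W_K$.

In the \emph{padded game}, Builder may in addition append a loop to each newly chosen pending block, before she chooses~$b$.
This includes the initial block.

\begin{lemma}\label{lem:finite}
The game and the padded game have the same winner, and the same sequences of kernels and heights can occur in both.
The winner is computable.
If Builder wins, a computable winning strategy can be constructed.
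\end{lemma}
\begin{proof}
Give a position the type $(\theta(u,a),\tau(w),e)$.
Conditions (P1) and (P2) depend only on this triple.
By Lemma~\ref{lem:types}(b), applied separately to $(u,a)$ and to~$w$, a choice of Spoiler from one position is matched, with the same types, from any position of the same type.
By Lemma~\ref{lem:types}(c), the same holds for Builder's answer and the type $\theta(w',b)$.
By (P1), padding changes no type.
Both games are therefore bisimilar to the same finite, computable game on types.

Concatenate the labeled stack $(u,a)$ reached after the last push, or the empty one if there is no push, with all later blocks $(w',b)$.
The result has second thread~$z$ and label~$y$.
By~\eqref{eq:props}, the winning condition is thus an $\omega$-regular condition on the sequence of types.
Finite games with such conditions have a computable winner and computable finite-memory winning strategies~\cite{BL69}.
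\end{proof}

The next lemma says that the views of the new kernel were already possible before the move.

\begin{lemma}\label{lem:overlap}
Let a move lead from $(u,a,w,e)$ to $(u'w',ab,c',e')$.
For every $v\in L_{e'}$ there is $d\in L_e$ with
\[
\tp(u'w'c'v)\sim_{K(e')}\tp(uwd).
\]
Moreover, $K(e')$ is contained in $K(e)$ or disjoint from it.
\end{lemma}
\begin{proof}
Both $L_e$ and indistinguishability are closed under prefixes, so we may assume that $v$ is a loop.
Then $\tau(c'v)=\tau(c')$.

After a push, let $d$ be $c'v$ without its top thread.
It has the type of~$c$ by Lemma~\ref{lem:types}(a), so $d\in L_e$, and the claim is (P2) for the new position.
After a replacement, $c$ arises from~$c'$ by a replacement.
By Lemma~\ref{lem:types}(b), some replacement~$d$ on $c'v$ has the type of~$c$, so $d\in L_e$.
The stacks $uwd$ and $u'w'c'v$ have the same second thread.
By (P2) for the two positions, both top threads are indistinguishable from it for $K(e)=K(e')$.

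By Lemma~\ref{lem:views}, every edge of $G(e')$ that ends in $K(e')$ occurs in $\tp(d)$, and hence in $G(e)$.
So $K(e')$ is strongly connected in $G(e)$.
As no edge of $G(e)$ enters $K(e)$, the last claim follows.
\end{proof}

\subsection{From Algorithms to Winning Strategies}

\begin{lemma}\label{lem:necessary}
If the instance is realizable, then Builder wins.
\end{lemma}
\begin{proof}
Fix a realizing algorithm.
Say that a process \emph{respects} $a\in Y^*$ in a finite history if its tentative log begins with its group's track of~$a$.
In the padded game, Builder maintains the following invariant at each position $(u,a,w,e)$: for every $v\in L_e$, all processes respect~$a$ in $\tp(uwv)$.
Initially $a$ is empty.

Suppose Spoiler has chosen $u'w'c'$ and~$e'$.
By (P2), the logs converge along every generic stack.
Apply Lemma~\ref{lem:lock} to the loops of~$e'$ and the tuple of the length-$|uw|$ prefixes of all tentative logs.
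Since members of a group have the same limit, we obtain a loop~$v$ and $a'\in Y^{|uw|}$ such that all processes respect~$a'$ in $\tp(u'w'c'vv')$ for every $v'\in L_{e'}$.

By Lemma~\ref{lem:overlap} and the invariant, the members of $K(e')$ also respect~$a$ in $\tp(u'w'c'v)$.
They include a member of every group, so $a'=ab$ for some~$b$.
Builder appends~$v$ and answers~$b$, which restores the invariant.

Consider an infinite play with final kernel~$K$ and limits $z$ and~$y$, and let $h\in H$ satisfy $h\sim_Kz$.
At each late position, the members of~$K$ have the same views in $\tp(uw)$, in $\snd(uw)$, and in the corresponding prefix of~$h$.
So along~$h$ they respect longer and longer prefixes of~$y$.
Their logs converge, and $K$ meets every group.
Hence $y$ is the tuple of limit logs on~$h$, and $(h,y)\models\phi$.
\end{proof}

\subsection{Bounding the Height}

\begin{lemma}\label{lem:height}
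Every reachable position has height less than~$N$.
\end{lemma}
\begin{proof}
Fix an algorithm for gap agreement of width~$k$.
Let $\pi(K,i)$ be the admissible vector with entries $i$ on~$K$ and $\min(i+1,k)$ elsewhere.
A position $(u,a,w,e)$ \emph{has level~$i$} if there is a sequence~$\xi$ of $|uw|$ admissible vectors with the following property.
For every $v\in L_e$, all processes output~$0$ at the end of the execution with the graphs of $\tp(uwv)$ and the inputs $\xi\,\pi(K(e),i)^{|v|}$.
No position has level~$k$, as a generic stack would then yield the limit~$0$ despite an input vector $(k,\dots,k)$.

We show how Builder can pad so that every position has a level.
At the initial position, use input~$0$ during~$w$ and $\pi(K(e),0)$ afterwards.
Along a generic stack, the members of $K(e)$ see only zeros, so the common limit is~$0$.
By Lemma~\ref{lem:lock}, appending a suitable loop gives level~$0$.

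Now consider a move from a position of level $i<k$.
Put $i'=i$ if $K(e')\subseteq K(e)$.
Otherwise the two kernels are disjoint, and we put $i'=i+1$.
In both cases $\pi(K(e),i)$ and $\pi(K(e'),i')$ agree on $K(e')$.
Run the algorithm on the top thread of a generic stack of the new position, with inputs
\[
\xi\;\pi(K(e),i)^{|c|}\;\pi(K(e'),i')^\omega.
\]
Let $u'w'c'v$ be a prefix of this stack in which $v$ is a loop, and take~$d$ from Lemma~\ref{lem:overlap}.
No edge enters $K(e')$ during~$v$, so from these rounds the view of a member of $K(e')$ contains only inputs of members of $K(e')$.
It therefore equals its view in the execution on $\tp(uwd)$ with inputs $\xi\,\pi(K(e),i)^{|d|}$, where it outputs~$0$.
Thus the limit is~$0$ along every generic stack.
By Lemma~\ref{lem:lock}, appending a suitable loop gives level~$i'$.

By Lemma~\ref{lem:finite} and its proof, any play can be copied up to types with this padding.
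So a play has at most $k-1$ moves to a disjoint kernel.
Every other push shrinks the kernel, which can happen at most $n-1$ times in a row.
Hence there are at most $(k-1)+k(n-1)=kn-1$ pushes, and the height is at most $kn+1$.
\end{proof}

\subsection{From Winning Strategies to Algorithms}

Fix a computable winning strategy of Builder in the game without padding.
The finite plays that follow it form a tree, whose root is the empty play.
For a node~$\nu$ that ends in $(u,a,w,e)$, put $|\nu|=|uw|$ and $K(\nu)=K(e)$.
Only finitely many nodes have any given length~$|\nu|$.
Let $V_p(\nu)$ be the set of views of~$p$ in prefixes of the histories $\tp(uwv)$ with $v\in L_e$.

Let $h\in H$.
We say that $h$ is \emph{generic} in~$\nu$ if it is the top thread of a generic stack of that position.
It \emph{fits}~$\nu$ if, for some~$p$, all views of~$p$ along~$h$ lie in $V_p(\nu)$.
It suffices that infinitely many do, since a view determines the earlier ones.
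A history that is generic in~$\nu$ fits~$\nu$.
By convention, every history fits the root.

\begin{lemma}\label{lem:child}
If $h$ fits~$\nu$, then $h$ is generic in a child of~$\nu$.
If moreover $\nu$ is not the root, then this child is reached by a push when $K(h)\ne K(\nu)$, and $h$ fits the parent of~$\nu$ when $K(h)=K(\nu)$.
\end{lemma}
\begin{proof}
Let $\nu$ end in $(u,a,w,e)$, and let $p$ witness that $h$ fits~$\nu$.
By K\"onig's lemma there is an infinite stack $z=uwx$, with all prefixes of~$x$ in~$L_e$, such that $h\sim_p\tp(z)$.
Lemma~\ref{lem:views} gives $h\sim_{K(h)}\tp(z)$.

If $K(h)\ne K(\nu)$, push~$h$ on~$z$; there is room by Lemma~\ref{lem:height}.
Otherwise, replace the top thread by~$h$.
Call the result $u'w'x'$.
In both cases its two upper threads are indistinguishable for $K(h)$, in the second case by (P2).
By Ramsey's theorem, $x'=c'v_1v_2\cdots$, where all $v_i$ have the same idempotent type~$e'$ and $\tau(c')e'=\tau(c')$.
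Then $K(e')=K(h)$.
Condition (P2) holds for this generic stack, and hence for all of them, by~\eqref{eq:props}.
So this is a legal move, and $h$ is generic in the resulting child.
At the root, factorize the stack $(h,h)$ in the same way.

Finally, if $K(h)=K(\nu)$, the views of each $q\in K(\nu)$ along~$h$ lie in $V_q(\nu)$.
By Lemma~\ref{lem:overlap}, $h$ then fits the parent.
\end{proof}

The processes may be unable to determine in the limit whether $h$ fits a given node.
We therefore enlarge this condition to one that they can evaluate.

Take the functions~$b_s$ from Lemma~\ref{lem:elect}.
Let $\nu$ end in $(u,a,w,e)$ and put $s=|\nu|$.
We say that $\nu$ \emph{passes} in~$h$ if $b_s(h)\in K(\nu)$ and this process has the same round-$s$ view in~$h$ as in $\tp(uw)$.
If $h$ is generic in~$\nu$, then $\nu$ passes, because no edge enters $K(\nu)$ after round~$s$.

Passing is computed in the limit.
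A process estimates that $\nu$ passes if its estimate~$q$ of~$b_s$ lies in $K(\nu)$, its own view contains the round-$s$ view of~$q$, and that view is the required one.
Even a wrong positive estimate thus implies:
\begin{equation}\label{eq:evidence}
\text{some member of $K(\nu)$ has the same round-$|\nu|$ view in $h$ as in $\tp(uw)$.}
\end{equation}

The \emph{local descendants} of a node~$\nu$ are its children and all nodes reached from them by pushes only.
They lie at most $N$ levels below~$\nu$.
A local descendant is \emph{confirmed} in~$h$ if it passes, and so do all its ancestors strictly below~$\nu$.
Put
\[
D(\nu)=\{h\in H : h\text{ fits $\nu$ or a confirmed local descendant of $\nu$}\}.
\]

\begin{lemma}\label{lem:domain}
Every $h\in D(\nu)$ is generic in a confirmed local descendant of~$\nu$.
Membership in $D(\nu)$ is computed in the limit on~$H$.
\end{lemma}
\begin{proof}
Among $\nu$ and its confirmed local descendants, let $\eta$ be one of least depth that $h$ fits.
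If $\eta\ne\nu$, then $h$ does not fit the parent of~$\eta$, so $K(h)\ne K(\eta)$ by Lemma~\ref{lem:child}.
In either case, the child of~$\eta$ given by that lemma is a local descendant of~$\nu$.
The history~$h$ is generic in it, so it passes and is confirmed.

For the second claim, the root is trivial.
For another node~$\nu$, process~$p$ answers yes in round~$t$ if there is a local descendant~$\eta$ with $|\eta|\le t$ that it estimates to be confirmed and such that its current view lies in $V_p(\eta)$.
If $h\in D(\nu)$, the first claim supplies a node that makes all processes answer yes in all late rounds.

Conversely, suppose that $p$ answers yes in infinitely many rounds~$t$, using nodes~$\eta_t$.
Consider the nodes, from $\nu$ downwards, that are an ancestor of~$\eta_t$ or equal to it for infinitely many~$t$.
Their depth is bounded, so we can choose a deepest one,~$\eta$.
If $\eta\ne\nu$, then $\eta$ is confirmed, since the estimates for it and its ancestors converge.
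It remains to show that $h$ fits~$\eta$.

If $\eta_t=\eta$ for infinitely many~$t$, this is immediate.
Otherwise, for infinitely many~$t$, the path to~$\eta_t$ contains a child~$\eta'_t$ of~$\eta$.
By the choice of~$\eta$, each child occurs only finitely often, so the lengths $|\eta_t'|$ are unbounded.
Each $\eta_t'$ is estimated to pass.
By~\eqref{eq:evidence} and Lemma~\ref{lem:overlap}, some $q\in K(\eta'_t)$ has its round-$|\eta_t'|$ view along~$h$ in $V_q(\eta)$.
One process~$q$ occurs for infinitely many lengths, so $h$ fits~$\eta$.
\end{proof}

\begin{lemma}\label{lem:sufficient}
If Builder wins, then the instance is realizable.
\end{lemma}
\begin{proof}
Fix an effective enumeration of the nodes.
For $h\in H$, let $\nu_0$ be the root.
Let $\nu_{m+1}$ be the first confirmed local descendant~$\eta$ of~$\nu_m$ with $h\in D(\eta)$.
It exists by Lemma~\ref{lem:domain}, since $h\in D(\nu_m)$.
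These nodes lie on an infinite play that follows the winning strategy.
Let $K$ be its final kernel, and let $z$ and~$y$ be its limits, so that $(z,y)\in W_K$.

In round~$t$, a process carries out the same selection among the first $t$ nodes, using its current estimates, until it finds no successor.
It outputs its group's track of the log at the last node found.
For each~$m$, the selection of $\nu_1,\dots,\nu_m$ depends on finitely many estimates, and these are eventually correct.
Hence every process converges to its track of~$y$.

It remains to show that $h\sim_Kz$.
All nodes of the play after the root pass in~$h$.
By (P2), at each late node~$\nu$ some member of~$K$ therefore has the same round-$|\nu|$ view in $h$ and in~$z$.
So $h\sim_qz$ for some $q\in K$.

By (P1), the top thread of a pending block contains all edges of the corresponding graph $G(e)$.
At late positions, those that end in~$K$ also occur in the second thread, by (P2) and Lemma~\ref{lem:views}.
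They connect $K$ strongly, and there are finitely many graphs.
Thus $K$ is strongly connected in the limit graph of~$z$.
Lemma~\ref{lem:views}, applied to $z\sim_qh$, gives $h\sim_Kz$.
By the definition of~$W_K$, we conclude that $(h,y)\models\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decide}]
By Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient}, the instance is realizable exactly when Builder wins.
This is decidable by Lemma~\ref{lem:finite}.
In each round, the algorithm of Lemma~\ref{lem:sufficient} inspects finitely many nodes.
All its tests are computable, given the gap agreement algorithm that supplies the estimates of~$b_s$.
\end{proof}

\section{Conclusion}

The link between synthesis and agreement found in~\cite{BBF26} persists under eventual consistency, for any number of processes.
Gap agreement takes the place of consensus.
This makes the synthesis of a replicated log decidable on the lossy link and in the wait-free iterated model.
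The gain depends on replication: as soon as one group can stay outside the kernel, the revisions themselves can carry a computation.

Several questions remain.
For co-B\"uchi adversaries and for private logs, the criterion depends only on limit graphs and can be read off an automaton.
We do not know whether condition~(ii) is decidable in general.
The types in our procedure form a tower of exponentials whose height grows with~$kn$, and we have no matching lower bound.
Our reductions use safety assumptions, so the boundary may move if assumptions are forbidden.
Finally, one could require each final log entry to be independent of later inputs, and ask for the corresponding characterization.

\end{document}
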